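# A Sharp Three-Quarters Vertex Threshold for the Volume Ratio Criterion of Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume ratio criterion of Bounded Component Analysis (BCA) was originally justified by assuming that the source samples include all vertices of their bounding hyper-rectangle. This article determines how many vertices may be missing when their locations are arbitrary. For noise-free mixtures with a full column rank mixing matrix, we prove that the global maxima are exactly the perfect separators whenever more than three quarters of the vertices are present. The constant is sharp for every number of sources $p\ge2$, and the result covers sample sets that are not sufficiently scattered. For independent equiprobable binary sources, we show that $O(p/\epsilon^2)$ samples suffice with high probability, even if an adversary deletes a fraction $1/4-\epsilon$ of them. For the same sources and square mixing, a trimmed volume ratio tolerates arbitrary outliers occurring independently at rate $1/5-\epsilon$. For $p\ge3$, no method tolerates the rate $1/5$. The guarantees concern global maxima, and not the convergence of iterative algorithms.

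**Index Terms**—Bounded Component Analysis, Blind Source Separation, Dependent Source Separation, Identifiability, Determinant Inequalities, Outliers.

## I. INTRODUCTION

Blind Source Separation aims to recover signals from unknown mixtures of them. For bounded signals, the shape of the joint support can take the place of statistical independence. Pham obtained a range based criterion for bounded independent sources in [1]. Cruces showed in [2] that a product form for the convex support is sufficient, and named the resulting framework Bounded Component Analysis (BCA).

In [3], Erdogan gave a deterministic formulation based on two objects defined by the separator outputs, the principal hyper-ellipsoid and the bounding hyper-rectangle. He proved that maximizing their volume ratio separates the sources under an assumption called (A1): the source samples contain all $2^p$ vertices of their bounding hyper-rectangle.

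Dependence among the sources can forbid some vertices altogether, in which case (A1) fails for every record length. This raises the following question: *what fraction of the vertices guarantees separation, regardless of which ones are missing?*

The main existing relaxation of (A1) is the sufficiently scattered condition of Tatli and Erdogan [4], also studied by Hu and Huang [5]. It requires the convex hull of the samples to contain the inscribed ellipsoid of the hyper-rectangle, with a restriction on the points of contact. As Section VI shows, this condition can fail when $7/8$ of the vertices are present. For binary sources, Dean, Wootters and Goldsmith [6] relate minimum volume fitting to Hadamard's maximal determinant problem, and analyze up to four sources in detail.

There is also related work in geometry. Aaronson and Nguyen [7] describe the approximate structure of matrices that map many vertices of a cube exactly onto vertices. Closest to our question, Grozev and Nikolov [8] ask whether a parallelotope containing more than half of the vertices of the unit cube covers space by integer translates, which would force its volume to be at least one. They prove this in dimension three, and in any dimension for parallelotopes containing a facet and one vertex of the opposite facet.

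This article provides three results:

- **A sharp vertex threshold.** In every dimension, a parallelotope containing more than three quarters of the vertices of a box either has larger volume or is the box itself. Consequently, (A1) can be replaced by this vertex count, and the fraction $3/4$ cannot be lowered.
- **Short records with deleted samples.** For independent equiprobable binary sources, the same threshold applies to the fraction of surviving samples, with a record length linear in $p$.
- **Optimal outlier tolerance.** For these sources and square mixing, a trimmed criterion separates exactly, with high probability, at every outlier rate below $1/5$. This rate is the best possible for $p\ge3$.

Section II describes the setup. Section III proves the vertex threshold. Section IV treats short records and outliers, and Section V treats complex sources. Examples are given in Section VI, and Section VII concludes.

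*Notation:* Table I lists the main notation. Logarithms are natural.

| Notation | Meaning |
|---|---|
| $\mathcal V_n$ | the vertex set $\{-1,1\}^n$ |
| $P$, $E$ | probability and expectation, with $\mathbf x$ uniform on $\mathcal V_n$ |
| $\mathbf e_m$ | the $m$th standard basis vector |
| $\lVert\mathbf M\rVert$, $\lVert\mathbf M\rVert_F$ | spectral norm and Frobenius norm |
| $(t)_+$ | $\max(t,0)$ |

TABLE I: Notation.

## II. BOUNDED COMPONENT ANALYSIS SETUP

We use the setup of [3]:

- There are $p\ge2$ sources, with samples $S=\{\mathbf s(1),\dots,\mathbf s(L)\}\subset\mathbb R^p$.
- The mixtures are $\mathbf y=\mathbf{Hs}$, where $\mathbf H\in\mathbb R^{q\times p}$ has full column rank.
- The outputs are $\mathbf z=\mathbf{Wy}=\mathbf{Gs}$, and $Z_{\mathbf G}$ denotes the output samples. The overall mapping $\mathbf G=\mathbf{WH}$ can be any $p\times p$ matrix.
- $\mathbf G$ is a *perfect separator* if it is the product of an invertible diagonal matrix and a permutation matrix.

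Let $\hat{\mathbf R}$ denote the sample covariance and $\hat{\mathcal R}$ the vector of sample ranges. The volume ratio of the principal hyper-ellipsoid to the bounding hyper-rectangle is

$$
J_1(\mathbf G)=C_p\frac{\sqrt{\det\hat{\mathbf R}(Z_{\mathbf G})}}{\prod_m\hat{\mathcal R}_m(Z_{\mathbf G})}
=C_p\sqrt{\det\hat{\mathbf R}(S)}\;\frac{|\det\mathbf G|}{\prod_m\hat{\mathcal R}_m(Z_{\mathbf G})},\tag{1}
$$

where $C_p$ is the volume of the unit ball. All objectives are taken to be zero for singular $\mathbf G$.

Shifting and scaling individual sources does not affect the problem, so we take the source box to be $[-1,1]^p$. We call $S\subset[-1,1]^p$ *separating* if

$$
\prod_{m=1}^p\hat{\mathcal R}_m(Z_{\mathbf G})\ge2^p|\det\mathbf G|\tag{2}
$$

for every invertible $\mathbf G$, with equality only for perfect separators. A separating set has the following properties:

- Every perfect separator attains equality in (2), since no source range exceeds $2$.
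- No nonzero linear form is constant on $S$, so $\hat{\mathbf R}(S)$ is nonsingular. By (1), the global maxima of $J_1$ are then exactly the perfect separators.
- The set remains separating when further points of $[-1,1]^p$ are added.

## III. VOLUME RATIO MAXIMIZATION WITH MISSING VERTICES

We replace (A1) with the following condition.

**Assumption:** More than three quarters of the vertices of the (non-degenerate) bounding hyper-rectangle of $S$ belong to $S$ **(A2)**.

Section III-A reduces (2) to a determinant inequality and defines a measure of mixing. Section III-B bounds the determinant separately for weak and for strong mixing. Section III-C combines the two bounds.

### A. Reduction to a Centered Problem

For an invertible $\mathbf G$, suppose that output $m$ lies in $[c_m-h_m,c_m+h_m]$ on $S$, where $h_m>0$. Put $n=p+1$, $\mathbf D=\mathrm{diag}(h_1,\dots,h_p)$ and

$$
\mathbf A=\begin{bmatrix}1&\mathbf 0^T\\-\mathbf D^{-1}\mathbf c&\mathbf D^{-1}\mathbf G\end{bmatrix},
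\qquad
\mathbf x=\pm\begin{bmatrix}1\\\mathbf s\end{bmatrix}.\tag{3}
$$

Then $\|\mathbf{Ax}\|_\infty\le1$ for every $\mathbf s\in S$ and both signs, and $\det\mathbf A=\det\mathbf G/\prod_mh_m$.

Thus $S$ is separating if every such $\mathbf A$ has $|\det\mathbf A|\le1$, with equality only for signed permutation matrices. Indeed, this bound first excludes a zero output range, which would allow $h_m\to0$. Taking $h_m$ to be half of the range then gives (2) and its equality condition.

For a row $\mathbf a\in\mathbb R^n$, let $a_{(1)}\ge a_{(2)}$ be the two largest magnitudes of its entries. We use three definitions:

- The row is *admissible* if $P(|\mathbf a^T\mathbf x|\le1)>3/4$.
- Its *mixing weight* is $w=2a_{(2)}$. We also write $\kappa=w(2-w)$.
- Its *slack* is $\psi(\mathbf x)=1-(\mathbf a^T\mathbf x)^2$ if $|\mathbf a^T\mathbf x|\le1$, and $\psi(\mathbf x)=+\infty$ otherwise.

For a matrix with rows $\mathbf a_m$, the *total mixing weight* is $\omega=\sum_mw_m$.

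**Lemma 1:** An admissible row satisfies $a_{(1)}+a_{(2)}\le1$, so that $0\le w\le1$. Moreover,

$$
E\min(\psi,\kappa)\ge\kappa/2.\tag{4}
$$

**Proof:** Partition $\mathcal V_n$ into groups of four by varying the two coordinates that carry $a_{(1)}$ and $a_{(2)}$. By admissibility, some group satisfies $|\mathbf a^T\mathbf x|\le1$ at all four vertices. The values there have the form $t\pm a_{(1)}\pm a_{(2)}$, which proves the first claim.

Next, pair the vertices by flipping the coordinate that carries $a_{(2)}$. The values of $\mathbf a^T\mathbf x$ in a pair have the form $t\pm w/2$. If both lie in $[-1,1]$, then $|t|\le1-w/2$, and their slacks sum to

$$
2-2t^2-w^2/2\ge2w-w^2=\kappa.
$$

Otherwise, one slack is infinite. In either case, the two values of $\min(\psi,\kappa)$ sum to at least $\kappa$. ∎

### B. Two Bounds for the Determinant

The first bound uses multilinearity and the classical convex ordering of Bernoulli and Poisson variables.

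**Lemma 2:** Let $\mathbf A\in\mathbb R^{n\times n}$ have admissible rows and $\omega\le9/4$. Then $|\det\mathbf A|\le1$, with equality only if $\mathbf A$ is a signed permutation matrix.

**Proof:** If $\omega=0$, each row has at most one nonzero entry, of magnitude at most one, and the claim follows. Assume $\omega>0$.

Reduce the largest entry of a row to magnitude $a_{(2)}$. The resulting vector has entries bounded by $w/2$. The removed amount is $a_{(1)}-a_{(2)}\le1-w$, by Lemma 1. Hence

$$
\mathbf a_m=(1-w_m)\mathbf u_m+w_m\mathbf v_m,
$$

where $\|\mathbf v_m\|_\infty\le1/2$, and $\mathbf u_m$ has at most one nonzero entry, of magnitude at most one.

Independently for each $m$, choose $\mathbf v_m$ with probability $w_m$ and $\mathbf u_m$ otherwise. The resulting random matrix has expected determinant $\det\mathbf A$. If it has $j$ rows of type $\mathbf v$, expand along the other rows and apply Hadamard's inequality to the remaining minor. This bounds the magnitude of its determinant by

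$$
f(j)=j^{j/2}2^{-j},\qquad f(0)=1.
$$

Therefore $|\det\mathbf A|\le Ef(R)$, where $R$ is a sum of independent Bernoulli variables with means $w_m$.

The function $f$ is convex, because its logarithm is convex. Every convex $\varphi$ on the nonnegative integers satisfies $\varphi(j)\ge\varphi(0)+j(\varphi(1)-\varphi(0))$. Thus, replacing a Bernoulli variable by a Poisson variable of the same mean cannot decrease the expectation of $\varphi$. Replacing the summands of $R$ one at a time gives

$$
|\det\mathbf A|\le F(\omega),\qquad F(\lambda)=e^{-\lambda}\sum_{j\ge0}f(j)\frac{\lambda^j}{j!}.\tag{5}
$$

Here $F(0)=1$. Also, $F$ is convex, since $F''$ is the Poisson average of the second difference of $f$. It therefore suffices to check that $F(9/4)<1$.

Put $t_j=j^{j/2}(9/8)^j/j!$. The terms $t_0,\dots,t_8$ are at most

$$
1,\ 1.13,\ 1.27,\ 1.24,\ 1.07,\ 0.84,\ 0.61,\ 0.42,\ 0.27.
$$

For $j\ge8$, we have $t_{j+1}/t_j\le(9/8)\sqrt{e/(j+1)}<0.62$. Consequently,

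$$
\sum_jt_j<7.58+\frac{0.27}{0.38}<8.3<e^{9/4}.
$$

Hence $F(\omega)<1$ for $0<\omega\le9/4$. ∎

The second bound applies when mixing forces the output powers below their peak values.

**Lemma 3:** Let $\mathbf A\in\mathbb R^{n\times n}$ have admissible rows and $\omega>9/4$. Suppose that a symmetric matrix $\mathbf M$ with zero diagonal satisfies $\|\mathbf M\|_F\le0.82$ and

$$
\mathbf a_m^T(\mathbf I+\mathbf M)\mathbf a_m\le1-0.995\,\kappa_m/3\qquad\text{for all }m.\tag{6}
$$

Then $|\det\mathbf A|<1$.

**Proof:** The function $(1.5^t-1)/t^2$ decreases on $(0,1]$, because its derivative has the sign of

$$
t\,1.5^t\log1.5-2(1.5^t-1)\le t(1.5^t-2)\log1.5<0.
$$

Thus $1+t^2/2\le1.5^t$ on $[0,1]$. With $t=1-w$, this reads $1-\kappa/3\le(2/3)^w$. Using $\kappa/3\le\min(1/3,\,2w/3)$, we obtain

$$
\log\Big(1-0.995\frac\kappa3\Big)\le\log\Big(1-\frac\kappa3\Big)+0.005\frac{\kappa/3}{1-\kappa/3}\le(0.005-\log1.5)w\le-0.4w.\tag{7}
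$$

The eigenvalues $\lambda_i$ of $\mathbf M$ sum to zero and satisfy $\sum_i|\lambda_i|^j\le0.82^j$ for $j\ge2$. Hence $\mathbf I+\mathbf M$ is positive definite, and

$$
\log\det(\mathbf I+\mathbf M)\ge-\sum_{j\ge2}\frac{0.82^j}{j}=\log0.18+0.82>-0.9.\tag{8}
$$

Apply Hadamard's inequality to the positive semidefinite matrix $\mathbf A(\mathbf I+\mathbf M)\mathbf A^T$. By (6) and (7),

$$
(\det\mathbf A)^2\det(\mathbf I+\mathbf M)\le e^{-0.4\omega}<e^{-0.9}.
$$

Together with (8), this proves the claim. ∎

### C. The Three-Quarters Threshold

**Theorem 1:** Let $n\ge2$ and $\mathbf A\in\mathbb R^{n\times n}$. If $\|\mathbf{Ax}\|_\infty\le1$ for more than three quarters of the vectors $\mathbf x\in\mathcal V_n$, then $|\det\mathbf A|\le1$. Equality holds if and only if $\mathbf A$ is a signed permutation matrix.

**Proof:** All rows are admissible. By Lemma 2, it suffices to find the matrix required by Lemma 3. Let $V$ be the set of vertices with $\|\mathbf{Ax}\|_\infty\le1$, let $\theta=P(V)>3/4$, and define

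$$
\mathbf M=E[\mathbf{xx}^T\mid V]-\mathbf I.
$$

This matrix is symmetric with zero diagonal.

The functions $1$ and $x_ix_j$, $i<j$, are orthonormal. Bessel's inequality for the indicator of $V$ gives $\theta^2+\theta^2\sum_{i<j}M_{ij}^2\le\theta$. Therefore

$$
\|\mathbf M\|_F^2\le\frac{2(1-\theta)}\theta<\frac23<0.82^2.
$$

For each row, the complement of $V$ contributes at most $\kappa(1-\theta)$ to the left side of (4). Hence

$$
\theta\,E[\psi\mid V]\ge\kappa(\theta-1/2)\ge\theta\kappa/3.
$$

Since $\mathbf a^T(\mathbf I+\mathbf M)\mathbf a=1-E[\psi\mid V]$, condition (6) holds. ∎

We can now answer the question posed in the introduction.

**Theorem 2:** In the setup of Section II, (A2) implies that the global maxima of $J_1$ are exactly the perfect separators. For every $p\ge2$, this conclusion fails for some $S$ containing exactly three quarters of the vertices.

**Proof:** Under (A2), the vectors $\mathbf x$ in (3) include more than three quarters of $\mathcal V_{p+1}$. By Theorem 1 and Section III-A, $S$ is separating.

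For sharpness, let $S$ consist of all vertices except those with $s_1=s_2=1$, and take $\mathbf G=\mathbf I+\mathbf e_1\mathbf e_2^T$. The first output $s_1+s_2$ takes only the values $-2$ and $0$. All output ranges equal $2$ and $\det\mathbf G=1$, so $J_1(\mathbf G)=J_1(\mathbf I)$. However, $\mathbf I$ is a perfect separator and $\mathbf G$ is not. ∎

Remarks:

- No assumption is made about the locations of the missing vertices, the frequencies of the observed ones, or the other samples in the box.
- Every parallelotope can be written as $\{\mathbf s:|(\mathbf{Gs})_m-c_m|\le h_m\text{ for all }m\}$. Thus (3) and Theorem 1 also give the geometric statement in the introduction.

### D. Extension to the Diagonal Length Criteria

Reference [3] also introduces criteria $J_{2,r}$, $1\le r\le\infty$, in which the denominator of (1) is $\|\hat{\mathcal R}(Z_{\mathbf G})\|_r^p$. The power mean inequality gives $J_{2,r}\le p^{-p/r}J_1$. For invertible $\mathbf G$, equality holds exactly when all output ranges agree. Therefore, under (A2), the global maxima of $J_{2,r}$ are the perfect separators with equal output ranges.

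## IV. SHORT DATA RECORDS AND OUTLIERS

Assumption (A2) still involves exponentially many vertices. For binary sources, we now obtain the same threshold with a linear number of samples. The symbols $C,c$ denote positive absolute constants, which may change between statements. We have not optimized them, and the proof gives a very large $C$.

### A. Adversarial Deletion of Samples

We use the following published results.

- **(F1)** Let $P_L$ be the empirical distribution of $L$ independent, identically distributed samples. For a class of sets of VC dimension $v\ge1$, we have $\sup|P_L-P|\le C\sqrt{v/L}+t$ with probability at least $1-e^{-2Lt^2}$. This follows from the VC bound and the bounded differences inequality [9].
- **(F2)** If $\|\mathbf B\|_F=1$, then $\mathbf x^T\mathbf{Bx}-\operatorname{tr}\mathbf B$ has subexponential norm at most $C$ (Hanson–Wright). An average of $L$ independent variables with this norm bound exceeds its mean by $10^{-3}$ with probability at most $e^{-cL}$ (Bernstein) [9].
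- **(F3)** The set $\mathcal B_d$ of $n\times n$ matrices with rank at most $d$ and unit Frobenius norm contains a $\gamma$-net, in that norm, of size at most $(9/\gamma)^{(2n+1)d}$, for $0<\gamma<1$ [10, Lemma 3.1].
- **(F4)** For $\mathbf b\ne\mathbf 0$, the distribution function of $\mathbf b^T\mathbf x/\|\mathbf b\|_2$ differs from the standard normal one by at most $0.56\|\mathbf b\|_\infty/\|\mathbf b\|_2$ (Berry–Esseen) [11].

**Theorem 3:** Let $\mathbf s(1),\dots,\mathbf s(L)$ be independent and uniform on $\mathcal V_p$. Let $0<\epsilon\le1/4$ and $L\ge Cp/\epsilon^2$. With probability at least $1-2e^{-c\epsilon^2L}$, every subcollection of at least $(3/4+\epsilon)L$ of these samples is separating.

**Proof:** Form $\mathbf x(k)$ as in (3), using independent equiprobable signs. These vectors are independent and uniform on $\mathcal V_n$. Write $E_L$ for the average over all samples, and $E_T$ for the average over an index set $T$.

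*Step 1: Two events.* Slabs in $\mathbb R^n$ are intersections of two half-spaces, so they have VC dimension $O(n)$. By (F1), with probability at least $1-e^{-c\epsilon^2L}$,

$$
|P_L(\mathbf a^T\mathbf x\in I)-P(\mathbf a^T\mathbf x\in I)|\le\epsilon/4\tag{9}
$$

for all $\mathbf a$ and all closed intervals $I$.

Put $d=10^{10}$, $\gamma=10^{-3}$ and $\tau=\sqrt{2/3}$. For $\mathbf B\in\mathcal B_d$, the variable $Q_{\mathbf B}=\mathbf x^T\mathbf{Bx}-\operatorname{tr}\mathbf B$ has mean zero and variance $\sum_{i<j}(B_{ij}+B_{ji})^2\le2=3\tau^2$. Since $(t+\tau)_+\le(t+3\tau)^2/(8\tau)$ for all real $t$, we have $E(Q_{\mathbf B}+\tau)_+\le3\tau/2$. By (F2), (F3) and a union bound, with probability at least $1-e^{-cL}$,

$$
E_L(Q_{\mathbf B}+\tau)_+\le3\tau/2+\gamma\tag{10}
$$

for every $\mathbf B$ in a fixed $\gamma$-net of $\mathcal B_d$.

Assume that both events hold. Take any $T$ with $\theta=|T|/L\ge3/4+\epsilon$, and any $\mathbf A$ with $\|\mathbf{Ax}(k)\|_\infty\le1$ for $k\in T$. By (9), the rows of $\mathbf A$ are admissible. In view of Lemma 2 and Section III-A, it remains to find the matrix required by Lemma 3.

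*Step 2: The correlation matrix.* Put $\mathbf M=E_T[\mathbf{xx}^T]-\mathbf I$. For $\mathbf B$ in the net, (10) gives

$$
\operatorname{tr}(\mathbf{MB})=E_TQ_{\mathbf B}\le-\tau+\tfrac43E_L(Q_{\mathbf B}+\tau)_+\le\tau+\tfrac43\gamma.
$$

Let $\mu$ be the maximum of $\operatorname{tr}(\mathbf{MB})$ over $\mathcal B_d$. The difference between an element of $\mathcal B_d$ and a nearest net element has rank at most $2d$. It is therefore a sum of two matrices, each of rank at most $d$ and Frobenius norm at most $\gamma$. Hence $\mu\le\tau+\frac43\gamma+2\gamma\mu$, which yields $\mu<0.82$.

Let $\mathbf M_1$ retain the $d$ eigenvalues of $\mathbf M$ of largest magnitude, or all of them if $n\le d$. Then $\|\mathbf M_1\|_F\le\mu$ and $\|\mathbf M-\mathbf M_1\|\le d^{-1/2}$. Since $\mathbf M$ has zero diagonal, deleting the diagonals of both parts gives

$$
\mathbf M=\mathbf M'+\mathbf M'',\qquad\|\mathbf M'\|_F\le0.82,\qquad\|\mathbf M''\|\le2\cdot10^{-5},\tag{11}
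$$

where $\mathbf M'$ and $\mathbf M''$ are symmetric with zero diagonal.

*Step 3: The slack of a row.* Write a row as $\mathbf a=a_i\mathbf e_i+\mathbf b$, where $|a_i|=a_{(1)}$ and $b_i=0$. Put $\kappa'=\max(\kappa,\|\mathbf b\|_2/4)$. We claim that

$$
E\min(\psi,\kappa')\ge\kappa'/2.\tag{12}
$$

If $\kappa'=\kappa$, this is (4). Otherwise, $\|\mathbf b\|_2>4\kappa\ge4w=8\|\mathbf b\|_\infty$. The event $\psi\le\kappa'$ implies $1-\kappa'\le|\mathbf a^T\mathbf x|\le1$. Given $x_i$, this confines $\mathbf b^T\mathbf x/\|\mathbf b\|_2$ to two intervals of length $1/4$. By (F4), each has probability at most

$$
\frac1{4\sqrt{2\pi}}+2\cdot\frac{0.56}8<\frac14.
$$

Thus $P(\psi>\kappa')\ge1/2$, which proves (12).

Each set $\{\psi\le t\}$ is a union of at most two disjoint slabs. Integrating (9) over $0\le t\le\kappa'$ therefore gives $E_L\min(\psi,\kappa')\ge\kappa'(1-\epsilon)/2$. With $\bar\psi=E_T\psi\le1$, it follows that

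$$
\theta\bar\psi\ge\kappa'\Big(\theta-\frac12-\frac\epsilon2\Big)\ge\frac{\theta\kappa'}3.
$$

In particular, $\bar\psi\ge\kappa/3$ and $\|\mathbf b\|_2\le12\bar\psi\le12$.

*Step 4: Removing the small part.* Since $M''_{ii}=0$ and $|a_i|\le1$,

$$
|\mathbf a^T\mathbf M''\mathbf a|\le\|\mathbf M''\|\,\|\mathbf b\|_2(2+\|\mathbf b\|_2)\le168\|\mathbf M''\|\,\bar\psi\le0.005\,\bar\psi.
$$

As $\mathbf a^T(\mathbf I+\mathbf M)\mathbf a=1-\bar\psi$, we conclude that

$$
\mathbf a^T(\mathbf I+\mathbf M')\mathbf a\le1-0.995\,\bar\psi\le1-0.995\,\kappa/3.
$$

By (11), $\mathbf M'$ meets the requirements of Lemma 3. ∎

Remarks:

- The linear order in $p$ is necessary, because a separating set has at least $p+1$ points.
- The theorem also covers dependent sources. Suppose that the samples are drawn independently from any distribution on $[-1,1]^p$ within total variation distance $1/4-\epsilon$ of the uniform distribution on $\mathcal V_p$. Couple each sample with a uniform vertex so that they agree with probability at least $3/4+\epsilon$. Hoeffding's inequality and Theorem 3, applied with $\epsilon/2$, show that $O(p/\epsilon^2)$ samples are separating with high probability. The example in Theorem 2 shows that distance $1/4$ does not suffice.

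### B. The Trimmed Volume Ratio

A single large outlier can determine the bounding hyper-rectangle. Following the idea of Rousseeuw's minimum volume ellipsoid [12], we allow the hyper-rectangle to omit $N$ samples:

$$
J_1^{[N]}(\mathbf W)=C_p\frac{\sqrt{\det\hat{\mathbf R}(Z)}}{\displaystyle\min_{|T|\ge L-N}\prod_m\hat{\mathcal R}_m(Z_T)}.\tag{13}
$$

Here $Z$ contains all outputs $\mathbf{Wy}(k)$, and $Z_T$ contains those with $k\in T$.

We take $q=p$ and use a contamination model in the style of Huber [13]. The source vectors are independent and uniform on $\mathcal V_p$. Each index is corrupted with probability $\eta$, independently of the other indices and of the sources. At corrupted indices, $\mathbf y(k)$ is arbitrary and may depend on the entire record.

**Theorem 4:** In this model, the following statements hold.

(i) Let $0<\epsilon\le1/5$, $\eta\le1/5-\epsilon$, $L\ge Cp/\epsilon^2$ and $N=\lfloor(1/5-\epsilon/2)L\rfloor$. With probability at least $1-3e^{-c\epsilon^2L}$, the global maxima of (13) are exactly the matrices $\mathbf W$ for which $\mathbf{WH}$ is a perfect separator.

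(ii) Let $p\ge3$ and $\eta=1/5$. For every estimator and every $L$, there are an invertible $\mathbf H$ and an outlier distribution for which the estimator fails to separate with probability at least $1/2$.

**Proof:** (i) By Hoeffding's inequality, there are at most $N$ outliers with probability at least $1-e^{-\epsilon^2L/2}$. Condition on any such set of outlier positions. There are at least $4L/5$ clean samples, and each $T$ in (13) omits at most a fraction

$$
\frac{N}{4L/5}\le\frac14-\frac{5\epsilon}8
$$

of them. By Theorem 3, with the stated probability, the clean source samples in every such $T$ are separating.

The denominator of (13) is then at least $2^p|\det(\mathbf{WH})|$. For invertible $\mathbf W$, the inequality is strict unless $\mathbf{WH}$ is a perfect separator. Perfect separators attain equality when $T$ is the set of clean indices. The numerator is a positive constant times $|\det\mathbf W|$, which proves (i).

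(ii) Let $\mathbf K=\mathbf I+\mathbf e_1(\mathbf e_2+\mathbf e_3)^T$, and consider the mixing matrices $\mathbf I$ and $\mathbf K^{-1}$. A vertex $\mathbf s$ belongs to $\mathbf K^{-1}\mathcal V_p$ exactly when $s_1+s_2+s_3=\pm1$. Thus $\mathcal V_p$ and $\mathbf K^{-1}\mathcal V_p$ share three quarters of their points, and each forms four fifths of their union.

For either mixing matrix, draw the outliers uniformly from the remaining fifth. In both cases, the observations are independent and uniform on the union. No $\mathbf W$ separates both mixtures, because $\mathbf K$ is not a perfect separator. The two success probabilities therefore sum to at most one. ∎

## V. EXTENSION TO COMPLEX SIGNALS

The complex volume ratio criterion of [3] is (1) applied to the $2p$ real and imaginary parts, with the overall mapping restricted to

$$
\Psi(\mathbf G)=\begin{bmatrix}\Re\{\mathbf G\}&-\Im\{\mathbf G\}\\\Im\{\mathbf G\}&\Re\{\mathbf G\}\end{bmatrix}.
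$$

Suppose that (A2) holds in $\mathbb R^{2p}$. Since $\Psi(\mathbf I)=\mathbf I$, Theorem 2 shows that $\mathbf G$ is a global maximum exactly when $\Psi(\mathbf G)$ is a real perfect separator. These are the complex perfect separators whose nonzero entries are real or purely imaginary. This is the set of optima obtained under (A1) in [3].

The fraction $3/4$ is again sharp for this conclusion. Take all vertices except those with $s_1=1+i$, and let $\mathbf G=\mathrm{diag}(1+i,1,\dots,1)$. The real and imaginary parts of the first output have ranges $4$ and $2$, while $\det\Psi(\mathbf G)=2$. Hence $\mathbf G$ and $\mathbf I$ have the same objective value.

## VI. EXAMPLES

### A. Separation without Sufficient Scattering

For the cube, the sufficiently scattered condition of [4] has two parts. The convex hull of $S$ must contain the Euclidean unit ball. In addition, the only unit vectors $\mathbf g$ with $\mathbf g^T\mathbf s\le1$ throughout $S$ must be $\pm\mathbf e_m$.

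- Let $p\ge4$, and remove the vertices with $s_1=s_2=s_3=s_4$. A fraction $7/8$ remains. The unit vector $(\mathbf e_1+\dots+\mathbf e_4)/2$ violates the second part.
- Let $p\ge6$, and remove the vertices with $|s_1+\dots+s_6|\ge4$. A fraction $25/32$ remains. The convex hull lies in a slab of half-width $2/\sqrt6<1$, so the first part fails.

Both sets satisfy (A2), so Theorem 2 guarantees separation. In particular, the three-quarters threshold cannot be deduced from sufficient scattering.

### B. Strict Failure at One Half

Let $p\ge3$, and keep the vertices at which at most one of $s_1,s_2,s_3$ equals $1$. These form half of all vertices. Replace the first three sources by

$$
s_1+s_2,\qquad s_1+s_3,\qquad s_2+s_3.
$$

All ranges remain equal to $2$, while $|\det\mathbf G|=2$. This mixture has twice the volume ratio of any perfect separator.

By contrast, the example in Theorem 2 exhibits only a tie. We do not determine whether perfect separators always remain *among* the global maxima for fractions in $(1/2,3/4]$. A positive answer to the covering question in [8] would imply that they do.

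## VII. CONCLUSION

For noise-free mixtures with full column rank, the global maxima of the volume ratio criterion remain exactly the perfect separators when fewer than one quarter of the source vertices are missing. This threshold is sharp for every $p\ge2$. For independent equiprobable binary sources, it also governs the deletion of samples from records of length linear in $p$. With square mixing and at least three such sources, trimming the bounding hyper-rectangle achieves the optimal outlier threshold of $1/5$. Finding these global maxima efficiently is a separate problem, which we have not addressed.
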